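# On Measurement Vectors for which DC based Phase Retrieval Recovers Every Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which real measurement vectors make the least squares formulation of phase retrieval free of spurious local minimizers for all signals at once. The condition is that a fourth-moment ratio $\kappa(A)$ of the measurement matrix be at least $2/\sqrt3-1$. Above this value, the difference of convex functions (DC) algorithm of Huang, Lai, Varghese and Xu recovers every signal from almost every initial point. Below it, the algorithm fails on an open set of signals and initial points. We deduce that a guarantee for all signals in $\mathbb R^n$ requires at least $0.183(n-1)^2$ measurement vectors, however they are designed. Quadratically many are also needed for a local guarantee of fixed relative radius. For Gaussian vectors, the sharp threshold is $n^2/(2\sqrt3)$. Finally, we show that testing a given matrix is NP-hard.

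## 1. Introduction

### 1.1. Phase retrieval

Let $A=(a_1,\dots,a_m)^\top\in\mathbb R^{m\times n}$ have rank $n\ge2$. Real phase retrieval asks for a signal $z\in\mathbb R^n$, up to sign, from the values
$$b_i=\langle a_i,z\rangle^2,\qquad i=1,\dots,m.$$
A generic family of $2n-1$ vectors determines every signal [3]. In computations one usually minimizes
$$F_z(x)=\sum_{i=1}^m\big(\langle a_i,x\rangle^2-b_i\big)^2, \tag{1.1}$$
for example by Wirtinger flow [10] or the Gauss–Newton method [12]. We call a local minimizer of $F_z$ *spurious* if it differs from $\pm z$. We call $A$ *benign* if no signal $z$ has a spurious minimizer.

Huang, Lai, Varghese and Xu [13] considered the more general data $b_i=f(\langle a_i,z\rangle)$, with $f\ge0$ convex. They wrote the least squares functional as $F_1-F_2$, where
$$F_1(x)=\sum_i\big(f(\langle a_i,x\rangle)^2+b_i^2\big),\qquad F_2(x)=2\sum_i b_if(\langle a_i,x\rangle),$$
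and studied the DC algorithm
$$x^{(k+1)}\in\arg\min_x\ F_1(x)-\nabla F_2(x^{(k)})^\top(x-x^{(k)}). \tag{1.2}$$
Their deterministic analysis gives convergence to a critical point, and their experiments often find the signal with $m\approx2n$. This leaves two questions. For which matrices does (1.2) recover every signal? How few rows can such a matrix have?

Most results on the landscape of (1.1) fix the signal first and then draw Gaussian vectors. In this setting Sun, Qu and Wright [22] excluded spurious minimizers for $m\ge Cn\log^3n$ in the complex case. Cai, Huang, Li and Wang [8] did so for $m\ge Cn\log n$ in the real case, and raised the question whether one realization works for all signals [8, Remark 2]. Liu, Wang and Wu [17] showed that local convexity fails when $m=o(n\log n)$. One can reach $m=O(n)$ by changing the functional [16] or by overparametrizing [18]. The convex program PhaseLift recovers all signals from $O(n)$ measurements [9].

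Deterministic sufficient conditions are given in [18, 23]. Zhang, Sojoudi and Lavaei [24] proved that a restricted isometry constant below $1/2$ suffices for rank-one matrix sensing, and that $1/2$ is optimal over the class of all operators. These conditions do not characterize the benign matrices. To our knowledge, no superlinear lower bound on their number of rows was known.

### 1.2. Our contribution

Define
$$\kappa(A)=\min_{u,v\ne0}\frac{\sum_{i=1}^m\langle a_i,u\rangle^2\langle a_i,v\rangle^2}{\|Au\|_4^2\,\|Av\|_4^2},\qquad \kappa_0=\frac2{\sqrt3}-1=\frac1{3+2\sqrt3}.$$
Our main result, Theorem 2.2, is that for every matrix $A$,
$$A\text{ is benign}\iff\kappa(A)\ge\kappa_0. \tag{1.3}$$
The same number governs the DC algorithm. It recovers every signal from almost every initial point if $\kappa(A)>\kappa_0$. It fails on an open set of signals and initial points if $\kappa(A)<\kappa_0$.

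Sufficiency in (1.3) is a two-dimensional statement, because a spurious minimizer remains one on the plane that it spans with the signal. Necessity is harder, since a local minimizer on a plane may have descent directions outside the plane. We choose the signal from a pair attaining $\kappa(A)$, and show that there is then no escape, even to higher order.

We next prove that every matrix satisfies $\kappa(A)\le m/(m+(n-1)^2)$. For Gaussian matrices we prove that $\kappa(A)\sim m/(3m+n^2)$ when $m/n\to\infty$. Hence the least number $M(n)$ of rows of a benign matrix satisfies
$$\frac{(n-1)^2}{2+2\sqrt3}\ \le\ M(n)\ \le\ (1+o(1))\frac{n^2}{2\sqrt3}. \tag{1.4}$$
The two constants are about $0.183$ and $0.289$. The question in [8] therefore has a negative answer, and no other choice of real vectors can repair it. The lower bound extends to the model of [13] whenever $f'(0)=0<f''(0)$.

Convergence from a whole neighborhood of each signal also requires quadratically many vectors. For every $A$, some signal has a false critical point within relative distance $4\sqrt m/(n-1)$.

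All results concern real vectors and guarantees for all signals. The bad signals form a set with nonempty interior, but that set may be small, so there is no conflict with the experiments in [13]. We do not determine the exact constant in (1.4), or the behavior of (1.2) when $\kappa(A)=\kappa_0$.

### 1.3. Organization

Section 2 proves (1.3), and Section 3 applies it to the DC algorithm. Section 4 gives the lower bounds for arbitrary vectors. Section 5 treats Gaussian vectors, and Section 6 the cost of testing the criterion. Two probabilistic estimates are proved in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

## 2. On Existence of Spurious Minimizers

We write
$$T(uvwh)=\sum_{i=1}^m\langle a_i,u\rangle\langle a_i,v\rangle\langle a_i,w\rangle\langle a_i,h\rangle,$$
and extend $T$ linearly to homogeneous quartic polynomials in vectors. Thus $T(x^4)=\|Ax\|_4^4$ and $F_z(x)=T((x^2-z^2)^2)$. Differentiation gives
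$$\nabla F_z(x)^\top h=4T\big((x^2-z^2)xh\big),\qquad h^\top\nabla^2F_z(x)h=4T\big((3x^2-z^2)h^2\big). \tag{2.1}$$

**Definition 2.1.** Let $F$ be the least squares functional of a signal $z$. A *trap* for $F$ is a bounded open set $U$ such that $\pm z\notin\overline U$ and $\min_{\overline U}F<\min_{\partial U}F$.

A trap contains a spurious minimizer, and it persists under small changes of $F$ and $z$.

**Theorem 2.2.** *The matrix $A$ is benign if and only if $\kappa(A)\ge\kappa_0$. More precisely:*

1. *If $\kappa(A)<\kappa_0$, then $F_z$ has a trap for some $z$.*
2. *If $\kappa(A)\ge\kappa_0$, then no $F_z$ has a spurious minimizer.*
3. *If $\kappa(A)>\kappa_0$, then for every $z$, the Hessian of $F_z$ has a negative eigenvalue at each critical point other than $\pm z$.*

The proof uses two lemmas. Put $\kappa=\kappa(A)$. We call $(u,v)$ an *extremal pair* if $T(u^4)=T(v^4)=1$ and $T(u^2v^2)=\kappa$. Such a pair exists by compactness.

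**Lemma 2.3.** *We have $\kappa\le1/3$. Every extremal pair satisfies*
$$T(uv^2h)=\kappa T(u^3h),\qquad T(u^2vh)=\kappa T(v^3h)\qquad\text{for all }h\in\mathbb R^n, \tag{2.2}$$
$$T\big((su+tv)^4\big)=s^4+6\kappa s^2t^2+t^4. \tag{2.3}$$
*In particular, $u$ and $v$ are linearly independent.*

*Proof.* The function $T(u^2v^2)-\kappa\sqrt{T(u^4)T(v^4)}$ is nonnegative and vanishes at an extremal pair. Its gradient vanishes there, which is (2.2).

Take a nonzero row $a_i$, a nonzero $u'\perp a_i$, and $v'=a_i$. The Cauchy–Schwarz inequality $T(u'^2v'^2)^2\le T(u'^4)T(v'^4)$ is then strict, so $\kappa<1$. By (2.2), $T(uv^3)=\kappa T(u^3v)$ and $T(u^3v)=\kappa T(uv^3)$. Both quantities therefore vanish, and (2.3) follows.

Testing the definition of $\kappa$ on the pair $(u+v,u-v)$ gives $\kappa\le(1-\kappa)/(1+3\kappa)$. Hence $\kappa\le1/3$. $\square$

Suppose now that $\kappa<\kappa_0$. This is equivalent to
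$$\Lambda:=\frac{1-\kappa}{1+3\kappa}>\frac1{\sqrt3}.$$
Fix an extremal pair and set
$$z=\frac{u+v}{(2+6\kappa)^{1/4}},\qquad y_0=\frac{u-v}{(2+6\kappa)^{1/4}}.$$
By (2.3),
$$T(z^4)=T(y_0^4)=1,\qquad T(z^2y_0^2)=\Lambda,\qquad T(z^3y_0)=T(zy_0^3)=0.$$
Consider the compact sets
$$S=\{y:\ T(y^4)=1,\ T(z^2y^2)\ge\Lambda\},\qquad Z=\{y\in S:\ T(z^3y)=T(zy^3)=0\}.$$
Then $y_0\in Z$ and $\pm z\in S\setminus Z$. The next lemma separates these two parts of $S$.

**Lemma 2.4.** *If $\kappa<\kappa_0$, then $S\setminus Z$ is closed.*

*Proof.* For arbitrary $x,y\in\mathbb R^n$, write
$$N=T(x^4)+T(y^4),\qquad \lambda=T(x^2y^2),\qquad \sigma=T(x^3y)+T(xy^3).$$
We first claim that
$$G(x,y):=\Lambda N-2\lambda+3\sigma^2\ge0\qquad\text{whenever }N\ge1. \tag{2.4}$$
Note that $N-2\lambda=T((x^2-y^2)^2)\ge0$, which proves the claim if $\kappa=0$. If $\kappa>0$, apply the definition of $\kappa$ to $x+y$ and $x-y$ to get
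$$(N-2\lambda)^2\ge\kappa^2\big((N+6\lambda)^2-16\sigma^2\big).$$
Factoring the difference of squares gives
$$(1+3\kappa)(\Lambda N-2\lambda)\big(N-2\lambda+\kappa(N+6\lambda)\big)\ge-16\kappa^2\sigma^2.$$
The last factor on the left is at least $\kappa$, and $16\kappa<3$. This proves (2.4).

Suppose that a point of $Z$ lies in the closure of $S\setminus Z$. The curve selection lemma [7, Proposition 8.1.13] says that every point in the closure of a semialgebraic set can be approached within the set along a real analytic curve. So there is an analytic curve $y=y(t)$ with $y(0)\in Z$ and $y(t)\in S\setminus Z$ for small $t>0$. Put
$$p(t)=T(z^3y),\qquad q(t)=T(zy^3),\qquad \lambda(t)=T(z^2y^2)\ge\Lambda.$$
The functions $p$ and $q$ vanish at $0$, and they are not both identically zero. Let $k\ge1$ be the smaller of their orders of vanishing. From
$$0\le G(z,y)=2(\Lambda-\lambda)+3(p+q)^2\le3(p+q)^2$$
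we obtain
$$G(z,y)=O(t^{2k}),\qquad \lambda=\Lambda+O(t^{2k}). \tag{2.5}$$

The polynomial $G$ is nonnegative on a ball centered at $(z,y(0))$, and it vanishes at the center together with its gradient. Let $L>0$ bound its Hessian on this ball. For $\xi$ close to the center, Taylor's formula gives
$$0\le G\big(\xi-\nabla G(\xi)/L\big)\le G(\xi)-\|\nabla G(\xi)\|^2/(2L).$$
By (2.5), it follows that $\nabla G(z,y)=O(t^k)$.

We apply this to the derivative in the first variable, taken in the direction $y'(t)$. Since $p+q=O(t^k)$, that derivative equals
$$4\Lambda T(z^3y')-4T(zy^2y')+O(t^k)=4\Lambda p'-\tfrac43q'+O(t^k).$$
Thus $q'-3\Lambda p'=O(t^k)$, and integration yields
$$q=3\Lambda p+O(t^{k+1}). \tag{2.6}$$
In particular, $p$ vanishes to order exactly $k$.

Now let $w=y-pz$. Expanding, and using (2.5) and (2.6), we find
$$\begin{aligned}
T(z^3w)&=0,\\
T(z^2w^2)&=\lambda-p^2,\\
T(zw^3)&=q-3\lambda p+2p^3=O(t^{k+1}),\\
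T(w^4)&=1-4pq+6\lambda p^2-3p^4=1-6\Lambda p^2+O(t^{2k+1}).
\end{aligned}$$
Therefore
$$G(z,w)=2(\Lambda-\lambda)-2(3\Lambda^2-1)p^2+O(t^{2k+1}).$$
Since $\lambda\ge\Lambda$ and $3\Lambda^2>1$, this is negative for small $t>0$. That contradicts (2.4). $\square$

*Proof of Theorem 2.2.* We begin with part 1, using the signal $z$ above. If $T(y^4)=1$, $r\ge0$ and $\lambda=T(z^2y^2)$, then
$$F_z(ry)=(r^2-\lambda)^2+1-\lambda^2.$$
So the compact set $K=\{x:F_z(x)\le1-\Lambda^2\}$ avoids the origin, and the map $x\mapsto x/\|Ax\|_4$ sends it into $S$. Let $K_1$ and $K_2$ be the preimages in $K$ of $Z$ and $S\setminus Z$. By Lemma 2.4 they are disjoint compact sets. Moreover, $\sqrt\Lambda\,y_0\in K_1$ and $\pm z\in K_2$.

Choose a bounded open set $U\supset K_1$ whose closure misses $K_2$. Its boundary misses $K$, so
$$\min_{\overline U}F_z\le1-\Lambda^2<\min_{\partial U}F_z.$$
Thus $U$ is a trap.

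We turn to parts 2 and 3. Let $\kappa\ge\kappa_0$, and let $z$ be any signal. If $z=0$, then $F_z(x)=T(x^4)$ has no nonzero critical point. So let $z\ne0$, and let $y\ne\pm z$ be a critical point. If $y$ is a multiple of $z$, the formula $F_z(cz)=(c^2-1)^2T(z^4)$ shows that $y=0$, and that the curvature there is negative.

Otherwise $u=z+y$ and $v=z-y$ span a plane $P$. Taking $h=u$ and $h=v$ in the gradient formula (2.1) gives
$$T(u^3v)=T(u^2v^2)=T(uv^3).$$
The common value is positive because $\kappa>0$. After scaling $A$, we may assume that it is $1$. Put $\alpha=T(u^4)$ and $\beta=T(v^4)$. Since $3y^2-z^2=(u^2-4uv+v^2)/2$, the Hessian at $y$, restricted to $P$, has the matrix
$$2\begin{pmatrix}\alpha-3&-2\\-2&\beta-3\end{pmatrix}$$
in the basis $u,v$. If this matrix has a negative eigenvalue, we are done.

Suppose instead that it is positive semidefinite, and put $\gamma=\sqrt{\alpha\beta}$. Then $\alpha,\beta>3$ and $(\gamma-3)^2\ge(\alpha-3)(\beta-3)\ge4$. Hence $\gamma\ge5$.

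A binary quartic $c_0s^4+4c_1s^3t+6c_2s^2t^2+4c_3st^3+c_4t^4$ has the classical invariants
$$I=c_0c_4-4c_1c_3+3c_2^2,\qquad J=\det(c_{i+j})_{0\le i,j\le2}.$$
The ratio $J^2/I^3$ is unchanged by an invertible linear change of variables [20]. For the quartic $T((su+tv)^4)$, we have $I=\gamma^2-1$ and $0<J=(\alpha-1)(\beta-1)\le(\gamma-1)^2$. Consequently,
$$\frac{J^2}{I^3}\le\frac{\gamma-1}{(\gamma+1)^3}\le\frac1{54}, \tag{2.7}$$
with equality throughout only if $\alpha=\beta=5$.

On the other hand, apply Lemma 2.3 to the restriction of $A$ to $P$. In a suitable basis the same quartic is $s^4+6\mu s^2t^2+t^4$, where $\kappa\le\mu\le1/3$. Thus
$$\frac{J^2}{I^3}=\phi(\mu):=\frac{\mu^2(1-\mu^2)^2}{(1+3\mu^2)^3}.$$
A direct calculation gives $\phi(\kappa_0)=1/54$ and
$$\frac{\phi'(\mu)}{\phi(\mu)}=\frac{2(1-9\mu^2)}{\mu(1-\mu^2)(1+3\mu^2)}.$$
So $\phi$ is strictly increasing on $(0,1/3]$. Comparison with (2.7) forces $\mu=\kappa=\kappa_0$ and $\alpha=\beta=5$. This proves part 3.

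In the remaining case $\alpha=\beta=5$, we have
$$T(z^4)=\tfrac32,\qquad T(y^4)=T(z^2y^2)=\tfrac12,\qquad T(z^3y)=T(zy^3)=0.$$
It follows that
$$F_z(y\cos\theta+z\sin\theta)=\cos^4\theta+2\cos^2\theta\sin^2\theta=1-\sin^4\theta.$$
Hence $y$ is not a local minimizer, which proves part 2. $\square$

**Remark 2.5.** The minimum of $T(u^2v^2)$ over Euclidean unit vectors is a standard stability constant [4]. Peng, Han and Huang [21] studied the associated condition number $\beta_A$ and proved that $\beta_A\ge\sqrt3$. One has $\kappa(A)\ge\beta_A^{-2}$. Unlike $\beta_A$, the number $\kappa(A)$ is unchanged when $A$ is replaced by $AB$ with $B$ invertible. Any exact criterion must have this invariance.

## 3. The DC based Algorithm for All Signals

We first treat matrices above the threshold.

**Theorem 3.1.** *Let $f(t)=t^2$ and $\kappa(A)>\kappa_0$. For every signal $z$ and Lebesgue almost every $x^{(1)}$, the iterates (1.2) converge to a point $x^*\in\{z,-z\}$. Moreover, $\|x^{(k)}-x^*\|=O(\tau^k)$ for every $\tau>1/3$.*

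We use two known results.

**Lemma 3.2** ([1, Theorem 3.2]). *Let $F$ be real analytic, and let $(x_k)$ be a bounded sequence. Suppose that, for some $c>0$ and all $k$,*
$$F(x_k)-F(x_{k+1})\ge c\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|,$$
*and that $F(x_{k+1})=F(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.*

**Lemma 3.3** ([14, Theorem 2]). *Let $D$ be a $C^1$ map of a manifold to itself, with everywhere invertible derivative. The initial points whose orbits converge to a fixed point at which $D'$ has an eigenvalue of modulus greater than $1$ form a set of measure zero.*

*Proof of Theorem 3.1.* If $z=0$, then $x^{(2)}=0$. Let $z\ne0$. Since $\kappa>0$, the quadratic form $F_2(x)=2T(z^2x^2)$ is positive definite. The function $F_1(x)=T(x^4)+T(z^4)$ is strictly convex, grows superlinearly, and has a positive definite Hessian away from $0$. Hence (1.2) is the iteration of
$$D=(\nabla F_1)^{-1}\circ\nabla F_2,$$
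which is a diffeomorphism of $\mathbb R^n\setminus\{0\}$.

As in [13, Theorem 3.1], strong convexity of $F_2$ with parameter $\ell>0$ gives
$$F_z(x^{(k)})-F_z(x^{(k+1)})\ge\tfrac\ell2\|x^{(k+1)}-x^{(k)}\|^2.$$
The iterates are therefore bounded. With $L$ a Lipschitz constant of $\nabla F_1$ on a ball containing them,
$$\|\nabla F_z(x^{(k)})\|=\|\nabla F_1(x^{(k)})-\nabla F_1(x^{(k+1)})\|\le L\|x^{(k+1)}-x^{(k)}\|.$$
By Lemma 3.2 they converge, and the limit $x^*$ is a critical point. Since $D$ is homogeneous of degree $1/3$, we have $\|D(x)\|>\|x\|$ for small $x\ne0$. Thus $x^*\ne0$ if $x^{(1)}\ne0$.

At a nonzero critical point $y$,
$$D'(y)=\nabla^2F_1(y)^{-1}\nabla^2F_2.$$
If $y\ne\pm z$, then $\nabla^2F_1(y)-\nabla^2F_2$ has a negative eigenvalue by Theorem 2.2. So $D'(y)$ has an eigenvalue greater than $1$. Lemma 3.3 now gives $x^*=\pm z$ for almost every initial point. Finally, $D'(\pm z)$ is $1/3$ times the identity, which gives the rate. $\square$

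Below the threshold, the failure extends to the general model. The next theorem includes $f(t)=t^2$ and every even, nonnegative, convex $C^2$ function with $f''(0)>0$.

**Theorem 3.4.** *Let $f\ge0$ be convex and differentiable, and suppose that*
$$f(t)=f(0)+ct^2+o(t^2)\quad\text{as }t\to0,\qquad c>0. \tag{3.1}$$
*If $\kappa(A)<\kappa_0$, there are nonempty open sets $V,W\subset\mathbb R^n$ with the following property. For every signal $z\in V$, the least squares functional has a spurious minimizer, and the iterates (1.2) started anywhere in $W$ stay at a positive distance from $\pm z$.*

*Proof.* Write $F^f_z$ for the least squares functional with data $b_i=f(\langle a_i,z\rangle)$. By Theorem 2.2, some $F_{z_0}$ has a trap $U$. Choose an open ball $W_0\subset U$ with $\sup_{W_0}F_{z_0}<\min_{\partial U}F_{z_0}$. By (3.1),
$$(c\varepsilon^2)^{-2}F^f_{\varepsilon z'}(\varepsilon x)\longrightarrow F_{z_0}(x)\qquad(\varepsilon\to0,\ z'\to z_0),$$
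uniformly for $x\in\overline U$. Fix a small $\varepsilon>0$ and put $W=\varepsilon W_0$. For all $z$ in a neighborhood $V$ of $\varepsilon z_0$, the set $\varepsilon U$ is a trap for $F^f_z$, and
$$\sup_WF^f_z<\min_{\partial(\varepsilon U)}F^f_z. \tag{3.2}$$

The convex function
$$x\mapsto F_1(x)-F_2(x^{(k)})-\nabla F_2(x^{(k)})^\top(x-x^{(k)})$$
majorizes $F^f_z$, agrees with it at $x^{(k)}$, and is minimized at $x^{(k+1)}$. Hence $F^f_z\le F^f_z(x^{(k)})$ on the whole segment from $x^{(k)}$ to $x^{(k+1)}$. If $x^{(1)}\in W$, then by (3.2) none of these segments meets $\partial(\varepsilon U)$. The iterates therefore remain in $\varepsilon U$. $\square$

## 4. The Number of Measurements

A lower bound on $\kappa(A)$ makes $\|Ax\|_4$ comparable to a Euclidean norm. It is classical that a subspace of $\ell_4^m$ with this property has dimension $O(\sqrt m)$ [6]. We obtain an explicit constant by using Lewis's change of basis [15].

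**Theorem 4.1.** *Every $A\in\mathbb R^{m\times n}$ of rank $n$ satisfies*
$$\kappa(A)\le\frac m{m+(n-1)^2}.$$

*Proof.* We may delete zero rows, since the bound increases with $m$. Choose $B$ to maximize $\det B$ on the compact set $\sum_i\|B^\top a_i\|^4=n$, and replace $A$ by $AB$. This leaves $\kappa$ unchanged. The Lagrange condition says that $\sum_i\|a_i\|^2a_ia_i^\top$ is a multiple of the identity, and the trace shows that the multiple is $1$. With $c_i=\|a_i\|^4$ and $e_i=a_i/\|a_i\|$, we thus have
$$\sum_ic_ie_ie_i^\top=I_n,\qquad\sum_ic_i=n.$$
Summing the defining inequality for $\kappa$ over the pairs $(e_j,e_l)$ gives
$$\kappa\Big(\sum_jc_j\sqrt{T(e_j^4)}\Big)^2\le\sum_{j,l}c_jc_lT(e_j^2e_l^2)=\sum_ic_i\Big(\sum_jc_j\langle e_i,e_j\rangle^2\Big)^2=n. \tag{4.1}$$
Keeping only the term $i=j$ in the next sum, we also have
$$T(e_j^4)-\frac1n=\sum_ic_i\Big(\langle e_i,e_j\rangle^2-\frac1n\Big)^2\ge c_j\Big(1-\frac1n\Big)^2.$$
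The function $c\mapsto c\sqrt{1/n+c(1-1/n)^2}$ is convex for $c\ge0$, and the mean of the $c_j$ is $n/m$. By Jensen's inequality,
$$\Big(\sum_jc_j\sqrt{T(e_j^4)}\Big)^2\ge n\Big(1+\frac{(n-1)^2}m\Big).$$
Together with (4.1), this proves the theorem. $\square$

**Corollary 4.2.** *If $m<(n-1)^2/(2+2\sqrt3)$, then $A$ is not benign, and the conclusion of Theorem 3.4 holds for every $f$ considered there.*

*Proof.* By Theorem 4.1, $\kappa(A)<1/(3+2\sqrt3)=\kappa_0$. $\square$

Many algorithms are analyzed by proving convergence from every point of a ball $\|x-z\|\le\delta\|z\|$. The next result limits all such analyses of (1.1).

**Theorem 4.3.** *For every $A$ there are a signal $z\ne0$ and a critical point $y\ne\pm z$ of $F_z$ such that*
$$\|y-z\|\le\frac{4\sqrt m}{n-1}\,\|z\|.$$

*Proof.* Take an extremal pair $(u,v)$. After exchanging the vectors and changing a sign if necessary, we have $\|v\|\le\|u\|$ and $\langle u,v\rangle\ge0$. If $\kappa=0$, then $z=u+\varepsilon v$ and $y=u-\varepsilon v$ have the same measurements, and a small $\varepsilon>0$ suffices.

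If $\kappa>0$, put
$$z=u+3\sqrt\kappa\,v,\qquad y=u-\sqrt\kappa\,v.$$
Then $(y^2-z^2)y=-8\sqrt\kappa\,(u^2v-\kappa v^3)$, so $y$ is critical by (2.1) and (2.2). It differs from $\pm z$ because $u$ and $v$ are independent. Finally, $\|y-z\|=4\sqrt\kappa\|v\|\le4\sqrt\kappa\|z\|$, and Theorem 4.1 applies. $\square$

This point may be a saddle, but it is a fixed point of both (1.2) and gradient descent. So convergence from the whole ball of relative radius $\delta$, for every signal, requires $m>\delta^2(n-1)^2/16$.

**Example 4.4.** For $n\ge13$, no matrix with $m\le2n$ is benign. For $n=128$, the experiments in [13] report 708 successes in 1000 trials with $m=256$. By Corollary 4.2, success for every signal from almost every initial point requires $m\ge2952$.

## 5. Gaussian Measurements

In this section the rows of $A$ are independent standard Gaussian vectors, and $m=m(n)\ge n$.

**Theorem 5.1.** *If $n\to\infty$ and $m/n\to\infty$, then*
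$$\Big(3+\frac{n^2}m\Big)\kappa(A)\to1\quad\text{in probability}.$$

*Proof.* Fix $\delta\in(0,1)$, and let $g_K(s,t)=\min(s^2,K^2)\min(t^2,K^2)$. As $K\to\infty$,
$$\mathbb E\,g_K(\langle a_1,u\rangle,\langle a_1,v\rangle)\to1+2\langle u,v\rangle^2\ge1,$$
uniformly over unit vectors $u,v$. We apply Lemma 7.1 with a large fixed $K$, together with Lemma 7.2. With probability tending to one, all unit vectors satisfy
$$T(u^2v^2)\ge(1-\delta)m,\qquad T(u^4)\le(1+\delta)(3m+n^2).$$
Since $\delta$ is arbitrary, this gives the required lower bound on $\kappa(A)$.

For the upper bound, take $u=a_1/\|a_1\|$ and $v=a_2/\|a_2\|$. In probability, $\|a_1\|^4$ and $\|a_2\|^4$ are $(1+o(1))n^2$, and $\langle u,v\rangle^2=O(1/n)$. The other rows are independent of $u$ and $v$. By Chebyshev's inequality,
$$T(u^4),\ T(v^4)\ge(1-o(1))(n^2+3m),$$
$$T(u^2v^2)=\langle u,v\rangle^2\big(\|a_1\|^4+\|a_2\|^4\big)+(1+o(1))m=(1+o(1))m.$$
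These estimates give the upper bound. $\square$

**Corollary 5.2.** *Fix $\varepsilon\in(0,1)$. The following hold with probability tending to one as $n\to\infty$.*

1. *If $m\ge(1+\varepsilon)n^2/(2\sqrt3)$, then $A$ is benign and the conclusion of Theorem 3.1 holds.*
2. *If $m\le(1-\varepsilon)n^2/(2\sqrt3)$, then $A$ is not benign and the conclusion of Theorem 3.4 holds.*

*Proof.* If $m\le n^2/6$ and $n$ is large, use Corollary 4.2. Otherwise use Theorem 5.1, and compare $3+n^2/m$ with $1/\kappa_0=3+2\sqrt3$. $\square$

Corollaries 4.2 and 5.2 together prove (1.4).

## 6. Computation of the Criterion

The criterion (1.3) involves a nonconvex minimization. Unless $\mathrm P=\mathrm{NP}$, no equivalent criterion can be checked in polynomial time.

**Theorem 6.1.** *It is NP-hard to decide whether a given matrix with entries in $\{0,\pm1\}$ fails to be benign.*

*Proof.* Take a graph with $d$ vertices, edge set $E$ and clique number $\omega$, and an integer $1\le k<d$. We construct a matrix that is benign exactly when $\omega\le k$.

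By [2], one can construct in polynomial time a list of $N$ vectors $\epsilon\in\{\pm1\}^{2d}$ on which any four coordinates are independent and uniform. For $\xi\in\mathbb R^{2d}$, this gives
$$\sum_\epsilon\langle\epsilon,\xi\rangle^4+2N\sum_j\xi_j^4=3N\|\xi\|^4. \tag{6.1}$$
For $x\in\mathbb R^d$, let
$$Q(x)=3d\|x\|^4+12\sum_{\{i,j\}\in E}x_i^2x_j^2.$$
We have $12x_i^2x_j^2=(x_i+x_j)^4+(x_i-x_j)^4-2x_i^4-2x_j^4$, and every vertex has degree less than $d$. Together with (6.1), this writes $NQ$ as a sum of polynomially many fourth powers of linear forms with coefficients in $\{0,\pm1\}$.

The Motzkin–Straus theorem [19] states that the maximum of $\sum_Ex_i^2x_j^2$ on the unit sphere is $(1-1/\omega)/2$. So the maximum of $Q$ there is $M_\omega$, where $M_j=3d+6-6/j$.

For positive integers $r,s$, repeat the rows above to form a matrix $A$ with
$$\|A(x,y)\|_4^4=3Nr\big(\|x\|^2+\|y\|^2\big)^2+Ns\big(Q(x)+Q(y)\big).$$
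For unit vectors $u,v\in\mathbb R^{2d}$, the rows representing the first term contribute $Nr(1+2\langle u,v\rangle^2)$ to $T(u^2v^2)$. Hence
$$T(u^2v^2)\ge Nr,\qquad T(u^4),\,T(v^4)\le N(3r+sM_\omega).$$
Equality holds throughout for $u=(x,0)$ and $v=(0,x)$, where $x$ is a unit maximizer of $Q$. Therefore $1/\kappa(A)=3+sM_\omega/r$. By Theorem 2.2, $A$ is benign exactly when $sM_\omega\le2\sqrt3\,r$.

Choose $s=d^2$ and $r=\lceil sM_k/(2\sqrt3)\rceil$. Since $s(M_{k+1}-M_k)\ge6$, we have $sM_k\le2\sqrt3\,r<sM_{k+1}$. Thus $A$ has polynomial size, and it is benign exactly when $\omega\le k$. $\square$

## 7. Appendix

Here $A$ is standard Gaussian, $n\to\infty$ and $m/n\to\infty$. We use the following bound [11, Theorem II.13]: a standard Gaussian $k\times n$ matrix $B$ satisfies
$$\mathbb P\big(\|B\|>\sqrt n+\sqrt k+s\big)\le e^{-s^2/2}\qquad(s>0). \tag{7.1}$$

**Lemma 7.1.** *If $g:\mathbb R^2\to\mathbb R$ is bounded and Lipschitz, then, in probability,*
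$$\sup_{\|u\|=\|v\|=1}\Big|\frac1m\sum_ig(\langle a_i,u\rangle,\langle a_i,v\rangle)-\mathbb E\,g(\langle a_1,u\rangle,\langle a_1,v\rangle)\Big|\to0.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^n$ points. By Hoeffding's inequality, the deviation exceeds $\varepsilon$ at some pair of net points with probability at most $2(3/\varepsilon)^{2n}e^{-c\varepsilon^2m}$, where $c>0$ depends on $g$. This tends to zero.

By (7.1), $\|A\|\le3\sqrt m$ with probability tending to one. On that event, the deviation is Lipschitz in $(u,v)$ with a constant depending only on $g$. The supremum is then $O(\varepsilon)$. $\square$

The next bound is known with an unspecified constant in front of $n^2$ [5]. The sharp threshold requires that constant to be $1$.

**Lemma 7.2.** *For each $\delta>0$, with probability tending to one, $T(u^4)\le(1+\delta)(3m+n^2)$ for all unit vectors $u$.*

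*Proof.* Apply (7.1) to every submatrix with $k$ rows, taking $s=2\sqrt{k\log(em/k)}$. Since $\binom mk\le(em/k)^k$, the total failure probability is at most $\sum_{k=1}^m(em/k)^{-k}$. This tends to zero by dominated convergence.

For a unit vector $u$, arrange the numbers $|\langle a_i,u\rangle|$ as $t_1\ge\dots\ge t_m$. Outside the failure event, for all $u$ and $k$,
$$\sum_{j\le k}t_j^2\le\Big(\sqrt n+3\sqrt{k\log(em/k)}\Big)^2,\qquad\text{and hence}\qquad t_k^2\le\frac{2n}k+18\log\frac{em}k.$$

Fix an integer $k_0\ge1$ and a number $\eta\in(0,1)$. The first bound gives
$$\sum_{j\le k_0}t_j^4\le\Big(\sqrt n+3\sqrt{k_0\log(em)}\Big)^4=n^2+o(n^2+m).$$
The second gives
$$\sum_{k_0<j\le\eta m}t_j^4\le\frac{8n^2}{k_0}+648\,m\int_0^\eta\log^2(e/s)\,ds.$$
For $j>\eta m$, it also gives $t_j^2\le K^2:=2/\eta+18\log(e/\eta)$. By Lemma 7.1, uniformly in $u$,
$$\sum_{j>\eta m}t_j^4\le\sum_i\min(|\langle a_i,u\rangle|,K)^4\le(3+o(1))m$$
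in probability. Adding the three estimates, with $k_0$ large and $\eta$ small in terms of $\delta$, completes the proof. $\square$
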